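# Zero Training Loss Without a Solution: Inconsistency of Wide Tanh PINNs from the NTK Scaling to the Mean-Field Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the function that gradient flow returns when a wide two-layer tanh physics-informed neural network (PINN) is trained to zero loss on fixed collocation points. In general it is not close to the solution. Let the network have width $m$, output factor $\alpha/m$, and Gaussian initialization. The outcome changes at $\alpha\asymp\sqrt{\log m}$.

Above this threshold the trained network is a kernel interpolant. For the Poisson problem on a cube with $n$ grid or uniformly random points, its $L^1$ error exceeds $\exp(n^{1/(7d)})$ for all large $n$, for a prevalent set of smooth solutions. The data contain no noise. The same divergence occurs under uniform initialization.

Below the threshold, a range that contains the mean-field scaling, we treat every semilinear equation with principal part $-\Delta$ and zero Dirichlet data, on points in general position. The loss tends to zero exponentially, while the network remains close to the zero function in $C^1$ at all times, whatever the forcing.

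Thus, for every output factor $m^{-\varrho}$ with $1/2\le\varrho\le1$, training succeeds and the resulting infinite-width method is inconsistent.

## 1 Introduction

A PINN approximates the solution of a partial differential equation (PDE) by minimizing residuals at sampled points [23]. Stability estimates bound its error by the training residual plus a quadrature term [5, 16]. Much work has therefore gone into proving that gradient methods drive the training residual to zero.

For wide networks, neural tangent kernel (NTK) arguments [9] achieve this [7, 13]. Lyu [14] gives an exact criterion for positivity of the kernel and deduces geometric decay of the loss for general linear constraints. That paper then proposes to compose this decay with a stability estimate, which leaves the quadrature term. However, the quadrature term depends on which zero-loss network the optimizer selects. The question behind these results is whether the selected network approaches the solution as the collocation points fill the domain.

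We show that it does not, already for the Poisson equation with smooth data. We also show that passing from the kernel regime to the mean-field regime does not help. With output factor $\alpha/m$, the trained network $u_\infty$ behaves at large width as follows:

$$
\begin{aligned}
\alpha\gg\sqrt{\log m}&\ \Longrightarrow\ u_\infty\approx\text{kernel interpolant}\ \Longrightarrow\ \text{error}\ge\exp(n^{1/(7d)}),\\
\alpha\ll\sqrt{\log m}&\ \Longrightarrow\ \text{exceptional neurons absorb the residual}\ \Longrightarrow\ u_\infty\approx0 .
\end{aligned}
$$

The loss converges to zero in both cases. The main results are these:

- **Divergence in the kernel regime.** For almost every smooth solution, in the sense of prevalence, the error grows faster than every power of $n$ (Theorem 3.3). This holds in every dimension and for all loss weights. It includes the tanh model with uniform initialization used in [14].
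- **Global convergence to the wrong function in the mean-field regime.** With both layers trained, and with no noise, regularization, or convergence hypothesis, the flow reaches zero loss for semilinear elliptic problems. The limiting function does not depend on the equation (Theorem 4.1).
- **A sharp threshold between the two.** For PINNs, $\alpha\to\infty$ does not imply kernel behavior. The transition is at $\sqrt{\log m}$, and every power-law scaling between the NTK and mean-field scalings falls on a failing side (Corollary 4.2).

The appendices contain the longer proofs.

**Related work.** Convergence to the PDE solution is known in settings other than ours. Examples are minimizers of a Hölder-regularized loss [25], projected gradient descent [17], and infinite-width training on the population residual for a class of semilinear equations [26]. Doumèche, Biau and Boyer [6] construct networks that overfit a PINN loss, and Langer [12] studies the ill-posedness of the minimization problem. These results concern the existence of bad minimizers, whereas ours concern the minimizer that training selects.

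The scale $\alpha$ and the lazy limit are due to Chizat, Oyallon and Bach [3]. The general mean-field convergence theorems in [2, 19] assume that the flow has a limit. The shallow-network result of [1] instead requires the input dimension to be at least the sample size.

Kernel interpolation can be inconsistent for noisy labels [24], and Gaussian kernel interpolation can exhibit the Runge phenomenon [20]. Our instability proof adapts the argument of Platte, Trefethen and Kuijlaars [21] that fast convergence from equispaced samples forces ill-conditioning. Finite-time blow-up under a frozen residual is familiar for homogeneous models of degree above two; see, for example, [11]. Our lemma excluding oscillation of the residual is modeled on Práger's argument for products of finitely many projections [22].

## 2 Setting

Let $\Omega\subset\mathbb R^d$ be a bounded domain and consider

$$
-\Delta u+F(x,u,\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1}
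$$

where $F(x,\cdot)\in C^2(\mathbb R^{1+d})$. No growth condition is imposed. The Poisson problem is the case $F=0$.

**Definition 2.1 (Network).** Let $\sigma=\tanh$ and $\tilde x=(x,1)$. A neuron has parameters $\vartheta=(\xi,a)\in\mathbb R^{d+2}$, where $\xi=(w,b)$, and computes $\varphi(\vartheta;x)=a\,\sigma(\xi\cdot\tilde x)$. The network is

$$
u(x;\theta)=\frac{\alpha}{m}\sum_{j=1}^m\varphi(\theta_j;x),\qquad 1\le\alpha=\alpha_m\le\sqrt m .
$$

The output factor $m^{-\varrho}$ corresponds to $\alpha=m^{1-\varrho}$. The NTK scaling is $\varrho=1/2$ and the mean-field scaling is $\varrho=1$.

**Definition 2.2 (Design and loss).** A design consists of distinct sites $x_1,\dots,x_n\in\Omega$ and $x_{n+1},\dots,x_N\in\partial\Omega$, with weights $s_i>0$. Put $\lambda_iu=-\Delta u(x_i)$ for $i\le n$ and $\lambda_iu=u(x_i)$ for $n<i\le N$. The residual and the loss are

$$
r_i=\begin{cases}s_i\big(f(x_i)-\lambda_iu-F(x_i,u(x_i),\nabla u(x_i))\big),&i\le n,\\ s_i\big(g(x_i)-\lambda_iu\big),&i>n,\end{cases}
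\qquad \mathcal L=\tfrac12|r|^2 .
$$

**Definition 2.3 (Gradient flow).** All parameters follow $\dot\theta=-(m/\alpha)\nabla\mathcal L(\theta)$. The factor $m/\alpha$ only fixes the unit of time. Write $u_t=u(\cdot;\theta(t))$. We say that *training succeeds* if $\theta(t)$ converges and $\mathcal L(\theta(t))\to0$ exponentially. The limiting network is then denoted by $u_\infty$.

**Assumption 2.4 (Initialization).** The vectors $\theta_j(0)$ are i.i.d. and independent of the design. Their law is either

- **(G)** standard Gaussian on $\mathbb R^{d+2}$, or
- **(U)** uniform on $[-1,1]^{d+2}$.

Probabilities refer to the initialization. Limits as $m\to\infty$ are taken with the design fixed.

**Definition 2.5 (Kernel interpolant).** Let $\Theta(x,x')=\mathbb E[\nabla_\vartheta\varphi(\vartheta;x)\cdot\nabla_\vartheta\varphi(\vartheta;x')]$ be the limiting NTK. Its reproducing kernel Hilbert space $\mathcal H$ consists of the functions $v=\mathbb E[G(\vartheta)\cdot\nabla_\vartheta\varphi(\vartheta;\cdot)]$ with $G\in L^2$. The norm $\|v\|_{\mathcal H}$ is the least possible $\|G\|_{L^2}$.

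For $u\in C^2(\overline\Omega)$, let $\mathcal Iu$ be the element of $\mathcal H$ of least norm that satisfies $\lambda_i\mathcal Iu=\lambda_iu$ for all $i\le N$.

The Gram matrix of the $\lambda_i$ is positive definite (Appendix A), so $\mathcal I$ is well defined. It is linear and independent of the weights. On $\mathcal H$ it is the orthogonal projection onto the span of the functions $x\mapsto\lambda_i\Theta(x,\cdot)$.

**Assumption 2.6 (Designs).** We use two conditions.

- **(GP)** *General position.* Any $d+1$ or fewer of the points $0,x_1,\dots,x_n$ are affinely independent.
- **(R)** *Regular refinement.* We have $\Omega=(0,1)^d$ and a sequence of designs with $n\to\infty$. For all large $n$:
  1. Every open axis-parallel cube in $\Omega$ of side $h_n=n^{-1/d}\log^2n$ contains an interior site.
  2. The mean of the coordinates of each interior site is at least $\delta_n=n^{-1/d}\log^{-2}n$.
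  3. The interior sites are at distance at least $n^{-4}$ from each other and from $\partial\Omega$.

  Under (U), the boundary sites must also be $n^{-4}$-separated. Under (G) they are arbitrary.

Uniform grids satisfy (R). The first $n$ terms of an i.i.d. uniform sequence almost surely satisfy both (GP) and (R); see Appendix C.1.

| Output scale | Trained network at large width | Result |
|---|---|---|
| $\alpha\gg\sqrt{\log m}$, including $1/2\le\varrho<1$ | $\mathcal Iu_*+(u_0-\mathcal Iu_0)$, for a Poisson solution $u_*$ | Proposition 3.1, Theorem 3.3 |
| $\alpha\ll\sqrt{\log m}$, including $\varrho=1$ | $0$, for every $f$ and $F$ when $g=0$ | Theorem 4.1 |

## 3 Divergence under refinement in the kernel regime

We first identify the trained network. This part follows the usual lazy-training argument, with one additional estimate that reaches the exact threshold.

**Proposition 3.1 (Kernel limit).** *Assume (G) or (U). If $\alpha\to\infty$, training succeeds for (1) with probability tending to one.*

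*Suppose in addition that $\alpha/\sqrt{\log m}\to\infty$, that $F=0$, and that the data come from $u_*\in C^2(\overline\Omega)$. Then*

$$
\|u_\infty-\mathcal Iu_*-(u_0-\mathcal Iu_0)\|_{C^2(\overline\Omega)}\to0\quad\text{in probability}.
$$

The next proposition shows that $\mathcal I$ amplifies a change in a single datum by more than any power of $n$. Write $\mathcal I_n$ for the interpolation operator of the $n$th design, and put

$$
\Lambda_n=\exp\big(n^{1/(7d)}\big).
$$

**Proposition 3.2 (Amplification).** *Assume (R). For all large $n$ there is a linear functional $\ell_n$, with $|\ell_n(u)|\le\|u\|_{L^1(\Omega)}$, for which the coefficients in*

$$
\ell_n(\mathcal I_nu)=\sum_{i\le N}\omega_i\,\lambda_iu
$$

*satisfy $|\omega_i|\ge\Lambda_n^5$ for some $i$. Under (G), the index $i$ can be chosen interior.*

Under (G), let $X$ be the Fréchet space of functions in $C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$. Under (U), let $X=C^\infty(\overline\Omega)$.

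A Borel set $\mathcal B\subset X$ is *prevalent* [8] if there is a compactly supported random element $Z$ of $X$ such that, for every $u\in X$, almost surely $u+Z\in\mathcal B$. This is the standard substitute for full Lebesgue measure, and it implies density.

**Theorem 3.3 (Divergence for almost every smooth solution).** *Assume (R), and (G) or (U). There is a prevalent set $\mathcal B\subset X$ with the following property.*

*Let $u_*\in\mathcal B$, and train on the Poisson problem whose solution is $u_*$. For all sufficiently large $n$, all weights $s_i$, and all scales with $\alpha/\sqrt{\log m}\to\infty$,*

$$
\liminf_{m\to\infty}\ \Pr\big\{\text{training succeeds and }\|u_\infty-u_*\|_{L^1(\Omega)}>\Lambda_n\big\}\ \ge\ 1-\Lambda_n^{-1}.
$$

*Proof.* Take $i$ from Proposition 3.2. Rescale a fixed bump function to obtain $\phi_n\in X$, supported within distance $n^{-4}/2$ of $x_i$, with

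$$
\lambda_i\phi_n=1,\qquad \|\phi_n\|_{C^j}\le C_jn^{4j}.
$$

All other rows vanish on $\phi_n$, so $|\ell_n(\mathcal I_n\phi_n)|\ge\Lambda_n^5$.

Let $\zeta_n$ be independent and uniform on $[-1,1]$, and put $Z=\sum_n\zeta_n\phi_n/\Lambda_n$, summing over large $n$. The series converges in every $C^j$, uniformly in $(\zeta_n)$. Thus $Z$ is compactly supported in $X$.

Fix $u\in X$. The quantity $\ell_n(\mathcal I_n(u+Z))$ is affine in $\zeta_n$, with slope at least $\Lambda_n^4$ in modulus. Its modulus is therefore below $\Lambda_n^3$ with probability at most $\Lambda_n^{-1}$. By the Borel–Cantelli lemma, the set

$$
\mathcal B=\{u\in X:\ |\ell_n(\mathcal I_nu)|\ge\Lambda_n^3\text{ for all large }n\}
$$

is prevalent.

Now let $u_*\in\mathcal B$ and let $n$ be large. Proposition 3.1 gives

$$
\ell_n(u_\infty-u_*)=\mu_n+\ell_n(u_0-\mathcal I_nu_0)+o_P(1),
$$

where $\mu_n$ is deterministic and $|\mu_n|\ge\Lambda_n^3/2$.

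The middle term is $\alpha/m$ times a sum of $m$ i.i.d. centered variables of finite variance. Since $\alpha\le\sqrt m$, it is tight, and all its subsequential limits are centered Gaussians, possibly degenerate. A centered Gaussian density is at most $1/(4|y|)$ at the point $y$, whatever its variance. Hence

$$
\limsup_{m\to\infty}\Pr\{|\ell_n(u_\infty-u_*)|\le\Lambda_n\}\le\frac{2\Lambda_n}{4(|\mu_n|-\Lambda_n)}\le\Lambda_n^{-1}.\qquad\square
$$

## 4 Zero loss at the zero function below the threshold

Smaller output scales are normally used to make the hidden features adapt to the data. For a PINN they produce a different failure.

**Theorem 4.1 (The trained network ignores the equation).** *Assume (G) and (GP), let $g=0$, and let $f$ and $F$ be arbitrary. If $\alpha/\sqrt{\log m}\to0$, then training succeeds with probability tending to one, and*

$$
\sup_{0\le t\le\infty}\|u_t\|_{C^1(\overline\Omega)}\longrightarrow0\quad\text{in probability}.
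$$

**Proof roadmap.** Consider a neuron with $|a|\asymp|w|\asymp V$ whose transition layer covers one interior site. It contributes about $\alpha V^3/m$ to the Laplacian at that site, but only $O(\alpha V^2/m)$ to the $C^1$ norm of the network.

If the residual at that site stays away from zero, this neuron blows up in time $O(1/V)$ (Lemma D.3). Gaussian initialization supplies suitable neurons with $V\asymp\sqrt{\log m}$. The rest of the network needs time of order $1/\alpha$ to respond, which is much longer.

A finite network cannot blow up, so the residual must change first. The main difficulty is that it might oscillate without decreasing, since large neurons make the tangent kernel unbounded. A gradient inequality valid for every neuron excludes this (Lemmas D.1 and D.2). The loss is therefore small before the network function has moved, and a local spectral gap completes the argument. Appendix D gives the details.

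**Corollary 4.2 (No width exponent is consistent).** *Consider the Poisson problem on $(0,1)^d$ with $g=0$ and initialization (G). Use i.i.d. uniform interior sites, and arbitrary boundary sites and weights.*

*For almost every sequence of interior sites there is a prevalent set of solutions $u_*\in X$ with the following property. For all large $n$ and every output factor $m^{-\varrho}$ with $1/2\le\varrho\le1$,*

$$
\liminf_{m\to\infty}\ \Pr\big\{\text{training succeeds and }\|u_\infty-u_*\|_{L^1}\ge\tfrac12\|u_*\|_{L^1}>0\big\}\ \ge\ 1-\Lambda_n^{-1}.
$$

*Proof.* Take the set $\mathcal B$ of Theorem 3.3, which does not contain $0$. Apply that theorem when $\varrho<1$, and apply Theorem 4.1 when $\varrho=1$. $\square$

## 5 Scope and conclusion

The failures above occur for a well-posed equation, smooth noiseless data, a positive definite limiting kernel, and a globally convergent optimizer. In these models, a proof that the training loss vanishes cannot be completed to a convergence theorem for all smooth solutions.

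**Order of limits.** The width tends to infinity before the design is refined, as in the fixed-design NTK theory. The required widths grow very quickly with $n$. We make no claim about widths polynomial in $n$, and we report no experiments.

**Early stopping and resampling.** Theorem 3.3 concerns the terminal network. It does not exclude convergence under early stopping, or for the small class of solutions that lie in $\mathcal H$. Theorem 4.1 is uniform in time, so no stopping rule repairs it. Neither theorem concerns training with fresh collocation points.

**Discrete steps.** Theorem 3.3 also applies to fixed-step gradient descent in the setting of [14, Theorem 4.2] with law (U); see Remark B.1. Theorem 4.1 is proved for the flow, and we do not claim it for a step size independent of the width.

**Open cases.** When $\alpha\asymp\sqrt{\log m}$, training succeeds by Proposition 3.1, but we do not identify the trained network. Theorem 4.1 uses Gaussian tails, general position, and zero boundary data. Deeper networks are not treated.

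---

## Appendix A. Notation and a trapping lemma

Write $\langle y\rangle=(1+|y|^2)^{1/2}$, and $\|\theta\|^2=m^{-1}\sum_j|\theta_j|^2$. In Appendices A, B and D, constants may depend on the design and the data, but not on $m$ or $\alpha$.

Extend $\lambda_1,\dots,\lambda_N$ to a list $\lambda_1,\dots,\lambda_{N'}$ by appending the value and the first partial derivatives at each interior site. The loss is a function of these observations. Let

$$
\beta_l=-\frac{\partial\mathcal L}{\partial(\lambda_lu)},\qquad l\le N'.
$$

Then $\beta_i=s_ir_i$ for $i\le N$, so $|\beta|\ge(\min_i s_i)|r|$.

Let $\Psi(\vartheta)$ be the matrix with rows $\nabla_\vartheta\lambda_l\varphi(\vartheta;\cdot)$, and let $K(\theta)=m^{-1}\sum_j\Psi(\theta_j)\Psi(\theta_j)^\top$. The flow satisfies

$$
\dot\theta_j=\Psi(\theta_j)^\top\beta,\qquad -\dot{\mathcal L}=\alpha\|\dot\theta\|^2=\alpha\,\beta^\top K(\theta)\beta . \tag{2}
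$$

By Cauchy–Schwarz,

$$
\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(0)/\alpha . \tag{3}
$$

In particular, the flow exists for all time at every finite width.

Every derivative of $\varphi$ grows at most polynomially in $\vartheta$, and $\mathbb E\varphi=0$. A variance computation in a Sobolev space of high order, on a ball containing $\overline\Omega$, gives

$$
\|u_0\|_{C^2(\overline\Omega)}=O_P(\alpha/\sqrt m). \tag{4}
$$

We use the following positivity result [14, Proposition 3.1], which rests on an independence theorem of Jin and Wu [10].

> Let the activation be analytic and nonpolynomial, with a bias. Let the neuron law have compact support, and let the support of its $\xi$-marginal have nonempty interior. Then the limiting Gram matrix of finitely many pointwise differential rows is positive definite if and only if the coefficient vectors of the rows at each site are linearly independent.

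Our list of observations meets this condition. Applying the result to the initialization conditioned on $|\vartheta|\le1$ gives, for some $c_0>0$,

$$
K_1:=\mathbb E\big[\mathbf 1_{|\vartheta|\le1}\Psi\Psi^\top\big]\succeq3c_0I .
$$

The next lemma is a standard path-length argument; compare [18].

**Lemma A.1 (Trapping).** *There are $\varepsilon_0,C_0>0$ such that the following holds with probability tending to one. If at some time $\tau$*

$$
\|\theta(\tau)-\theta(0)\|+C_0|r(\tau)|/\alpha<\varepsilon_0,
$$

*then training succeeds and*

$$
\alpha\int_\tau^\infty(\|\dot\theta\|+|\beta|)\,dt\le C_0|r(\tau)| .
$$

*Proof.* With probability tending to one, the empirical version of $K_1$ is at least $2c_0I$.

Suppose $\|\theta-\theta(0)\|\le\varepsilon_0\le1$. At most $\varepsilon_0m$ neurons have moved by more than $\sqrt{\varepsilon_0}$. Discard these, together with the neurons initialized outside the unit ball. Their contributions to $K(\theta)$ are positive semidefinite. Since $\Psi$ is bounded and Lipschitz on the ball of radius two,

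$$
K(\theta)\succeq(2c_0-C\sqrt{\varepsilon_0})I\succeq c_0I
$$

for small $\varepsilon_0$.

In this neighborhood, (2) gives $\|\dot\theta\|\ge\sqrt{c_0}\,|\beta|\ge c|r|$. Therefore, while $r\ne0$,

$$
-\frac{d}{dt}|r|=\frac{\alpha\|\dot\theta\|^2}{|r|}\ge\frac{\alpha}{C_0}\big(\|\dot\theta\|+|\beta|\big).
$$

Integrating from $\tau$ shows that the trajectory never leaves the neighborhood, and gives the stated bound. The right side is at least $c\alpha|r|$, so the decay is exponential. $\square$

## Appendix B. Proof of the kernel limit

By (4), $|r(0)|=O_P(1)$. If $\alpha\to\infty$, Lemma A.1 applies at $\tau=0$. Thus training succeeds with probability tending to one, and

$$
\int_0^\infty|\beta|\,dt=O_P(1/\alpha).
$$

Now suppose $\alpha/\sqrt{\log m}\to\infty$. Each $\lambda_l\varphi$ is a linear combination of terms $a\,w^\gamma\sigma^{(|\gamma|)}(\xi\cdot\tilde x_i)$ with $|\gamma|\le2$. Hence $|\dot\theta_j|\le C|\beta|\langle\theta_j\rangle^3$.

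Because $z\sigma^{(p)}(z)$ is bounded for every $p\ge1$, the radial derivative satisfies the better bound

$$
|\theta_j\cdot\dot\theta_j|\le C|\beta|\langle\theta_j\rangle^3,
\qquad\text{that is,}\qquad
\Big|\frac d{dt}\langle\theta_j\rangle^{-1}\Big|\le C|\beta| .
$$

We have $\max_j\langle\theta_j(0)\rangle=O_P(\sqrt{\log m})=o_P(\alpha)$. With probability tending to one, therefore, $\langle\theta_j(t)\rangle\le2\langle\theta_j(0)\rangle$ for all $j$ and $t$. It follows that

$$
|\theta_j(t)-\theta_j(0)|\le\langle\theta_j(0)\rangle^3\,O_P(1/\alpha),
$$

uniformly in $j$ and $t$.

Let $\Theta_t(x,x')=m^{-1}\sum_j\nabla_\vartheta\varphi(\theta_j(t);x)\cdot\nabla_\vartheta\varphi(\theta_j(t);x')$. The displacement bound, polynomial growth, and the law of large numbers give

$$
\sup_t\|\Theta_t-\Theta\|_{C^4(\overline\Omega\times\overline\Omega)}=o_P(1).
$$

When $F=0$, we have $\partial_tu_t(x)=\alpha\sum_{i\le N}\beta_i\lambda_i\Theta_t(x,\cdot)$. Integrating in time shows that $u_\infty-u_0$ is within $o_P(1)$, in $C^2$, of the range of $\mathcal I$.

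Since $\mathcal I$ is a continuous projection on $C^2$, we obtain $(\mathrm{Id}-\mathcal I)(u_\infty-u_0)=o_P(1)$. Zero loss means $\mathcal Iu_\infty=\mathcal Iu_*$, and Proposition 3.1 follows. $\square$

**Remark B.1 (Fixed-step descent).** Take $\alpha=\sqrt m$, law (U), and a fixed step size allowed by [14, Theorem 4.2]. That theorem keeps the neurons in a fixed compact set and gives $\sum_k|r_k|=O_P(1)$ over the iterates. Every neuron therefore moves by $O_P(m^{-1/2})$ in total.

The last two paragraphs of the proof then apply with sums in place of integrals. The Taylor remainders add up to $O_P(m^{-1/2})$. Hence Proposition 3.1 for $F=0$, and Theorem 3.3, hold for these iterates.

## Appendix C. Proof of the amplification bound

In this appendix, constants depend only on $d$. We abbreviate $h=h_n$, $\delta=\delta_n$, $\mathcal I=\mathcal I_n$, and write $\bar x$ for the mean of the coordinates of $x$.

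### C.1 Random designs are regular

Condition (GP) fails only on a null set.

For (R1), take a grid whose cells have side between $h/3$ and $h/2$. Every cube of side $h$ contains a cell. Some cell is empty with probability at most $Cn\exp(-c\log^{2d}n)$.

For (R2), we have $\Pr\{\bar x_i<\delta_i\}\le C/(i\log^{2d}i)$, and $\delta_i$ decreases to zero. Condition (R3) fails with probability at most $Cn^{-2}$.

All three bounds are summable, so the Borel–Cantelli lemma applies.

### C.2 Interpolation is very accurate on $\mathcal H$

We use the polynomial bound of Madych and Nelson [15, Lemma 1].

> There is an integer $q_d$ with the following property. Divide a cube $Q\subset\mathbb R^d$ into $(q_dj)^d$ congruent subcubes, and let $Y$ contain a point of each. Then $\sup_Q|p|\le e^{2dq_dj}\max_Y|p|$ for every polynomial $p$ of degree less than $j$.

**Lemma C.1.** *Under (G) or (U), for large $n$ and all $v\in\mathcal H$,*

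$$
\|\Delta(v-\mathcal Iv)\|_\infty\le C\exp(-ch^{-2/3})\,\|v\|_{\mathcal H}.
$$

*Proof.* Cauchy's estimate gives $|\sigma^{(j)}|\le Cj!$ on $\mathbb R$. Both laws satisfy $\mathbb E|w|^{2j}\le C^jj!$. By Cauchy–Schwarz, the derivatives of order $j$ of any function in the unit ball of $\mathcal H$ are bounded by $C^{j+1}(j!)^{3/2}$.

Let $\|v\|_{\mathcal H}=1$. Then $\|v-\mathcal Iv\|_{\mathcal H}\le1$, so $\phi=\Delta(v-\mathcal Iv)$ satisfies derivative bounds of the same form. It also vanishes at every interior site.

Fix $x\in\overline\Omega$ and a cube $Q\subset\overline\Omega$ of side $q_djh$ that contains $x$. Let $p$ be the Taylor polynomial of $\phi$ at $x$ of degree $j-1$. On $Q$,

$$
|\phi-p|\le C(Cj^{3/2}h)^j .
$$

The same bound holds for $|p|$ at the sites in $Q$. By (R1) and the polynomial bound,

$$
|\phi(x)|=|p(x)|\le C(C_1j^{3/2}h)^j .
$$

Choose $j=\lfloor(eC_1h)^{-2/3}\rfloor$. The side of $Q$ is then $O(h^{1/3})$, so such a cube exists for large $n$. $\square$

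### C.3 A test function concentrated at a corner

Let $l$ be the largest odd integer not exceeding $\varepsilon_1h^{-2/3}$, where $\varepsilon_1>0$ is a small constant chosen below. Put $k=l+2d$, which is also odd. With $T_l$ the Chebyshev polynomial, define

$$
P(x)=T_l(1+2\delta-2\bar x)\prod_{p=1}^d x^{(p)}\big(1-x^{(p)}\big),
$$

where $x^{(p)}$ are the coordinates of $x$. The polynomial $P$ has degree $k$ and vanishes on $\partial\Omega$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $C^k$.

Under (G), a positive multiplier places $P$ in $\mathcal H$.

**Lemma C.2.** *Assume (G). For each odd $k$ there is a function $W_k$ such that*

$$
e^{-(k+1)|x|^2/2}\le W_k(x)\le1,\qquad \|W_k\|_{C^3}\le Ck^{3/2},\qquad \|x^\gamma W_k\|_{\mathcal H}\le C^k\quad(|\gamma|\le k).
$$

*Proof.* Use the identity

$$
\tanh z=\int_0^\infty\frac{\sin(yz)}{\sinh(\pi y/2)}\,dy .
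$$

Define

$$
J_k=\int_0^\infty\frac{y^ke^{-y^2/2}}{\sinh(\pi y/2)}\,dy,
$$

and let $\nu_k$ be the probability measure obtained by normalizing this integrand. Put $W_k(x)=\int e^{-y^2|x|^2/2}\,d\nu_k(y)$.

Since $\xi\cdot\tilde x$ is Gaussian with variance $1+|x|^2$, and $k$ is odd,

$$
\mathbb E\,\sigma^{(k)}(\xi\cdot\tilde x)=\pm J_kW_k(x).
$$

Extend $\gamma$ to the multi-index $\gamma'=(\gamma,k-|\gamma|)$, and let $\mathrm{He}_{\gamma'}$ be the corresponding Hermite polynomial. Gaussian integration by parts gives

$$
\mathbb E\big[\mathrm{He}_{\gamma'}(\xi)\,\sigma(\xi\cdot\tilde x)\big]=\pm J_k\,x^\gamma W_k(x).
$$

Because $\sigma(\xi\cdot\tilde x)=\partial_a\varphi$, this yields $\|x^\gamma W_k\|_{\mathcal H}\le\sqrt{k!}/J_k$. Integrating only over $[\sqrt k,\sqrt k+1]$ shows that $J_k\ge k^{k/2}C^{-k}$, which proves the last bound.

The density of $\nu_k$ is a chi density with $k+1$ degrees of freedom, multiplied by a decreasing function. Its positive moments are therefore at most those of the chi law. This gives the $C^3$ bound, and Jensen's inequality gives the pointwise lower bound. $\square$

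Set $v=PW_k$ under (G), and $v=P$ under (U). The maximum modulus of the Chebyshev factor on $\overline\Omega$ is

$$
D_n=T_l(1+2\delta)\ge\tfrac12(1+2\sqrt\delta)^l\ge\tfrac12e^{l\sqrt\delta}.
$$

Since $l\sqrt\delta\asymp n^{1/(6d)}(\log n)^{-7/3}$,

$$
\frac{\log D_n}{\log\Lambda_n}\to\infty. \tag{5}
$$

By (R2), the argument of $T_l$ lies in $[-1,1]$ at every interior site. Markov's inequality for polynomial derivatives therefore gives

$$
|\lambda_iv|\le Ck^6\ \ (i\le n),\qquad \lambda_iv=0\ \ (n<i\le N),\qquad \|v\|_{C^3}\le Ck^8D_n . \tag{6}
$$

At the point whose coordinates all equal $1/(4l^2)$, Markov's inequality shows that the Chebyshev factor is at least $D_n/2$. Hence $\|v\|_\infty\ge ck^{-2d}D_n$. Since $v$ vanishes on $\partial\Omega$, the maximum principle gives the same lower bound for $\|\Delta v\|_\infty$.

By the $C^3$ bound, there is a ball in $\Omega$ of radius $c'k^{-2d-8}$ on which $\Delta v$ has constant sign and modulus at least $\frac c2k^{-2d}D_n$. Rescale a fixed nonnegative bump function to this ball. Normalize the result $\eta$ so that $\|\Delta\eta\|_\infty=1$, and define

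$$
\ell_n(u)=\int_\Omega u\,\Delta\eta=\int_\Omega\eta\,\Delta u .
$$

Then $|\ell_n(u)|\le\|u\|_{L^1}$, and for large $n$,

$$
|\ell_n(v)|\ge k^{-C}D_n . \tag{7}
$$

Put $E=\ell_n-\ell_n\circ\mathcal I$. Lemma C.1 gives

$$
|E(u)|\le C\exp(-ch^{-2/3})\|u\|_{\mathcal H}\qquad(u\in\mathcal H). \tag{8}
$$

### C.4 Proof of Proposition 3.2

*Gaussian initialization.* Lemma C.2 gives $\|v\|_{\mathcal H}\le C^k$. If $\varepsilon_1$ is small, then (8) gives $|E(v)|\le1$ for large $n$. By (6) and (7),

$$
Ck^6\sum_{i\le n}|\omega_i|\ \ge\ |\ell_n(\mathcal Iv)|\ \ge\ k^{-C}D_n-1. \tag{9}
$$

The conclusion follows from (5).

*Uniform initialization.* Separation of the sites gives $N\le Cn^{4d}$. If $\sum_i|\omega_i|>e^k$, the conclusion is immediate. Assume otherwise. It then suffices to prove $|E(P)|\le1$, since (9) follows as before.

Put $Y(\xi)=E\big(x\mapsto\sigma(\xi\cdot\tilde x)\big)$. Applying (8) to $u(x)=\mathbb E[Y(\xi)\sigma(\xi\cdot\tilde x)]$ gives

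$$
\|Y\|_{L^2([-1,1]^{d+1})}\le C\exp(-ch^{-2/3}).
$$

By the bound on $\sum_i|\omega_i|$, the function $Y$ is holomorphic and bounded by $Ce^k$ on the polydisc of radius $1/(d+1)$. For small $\varepsilon$, its Taylor polynomial of degree $J$ therefore differs from it by at most $Ce^k(C\varepsilon)^J$ on $[-\varepsilon,\varepsilon]^{d+1}$.

The coefficients of a polynomial of degree $J\ge1$ are at most $C^J$ times its $L^2([-1,1]^{d+1})$ norm, as one sees from its Legendre expansion. After rescaling, the Taylor coefficients of $Y$ satisfy

$$
|Y_\gamma|\,\varepsilon^{|\gamma|}\le C^J\Big(C_\varepsilon\exp(-ch^{-2/3})+e^k(C\varepsilon)^J\Big),\qquad|\gamma|\le J .
$$

First fix $\varepsilon$ small. Then take $J=\lfloor c'h^{-2/3}\rfloor$ with $c'$ small. Provided $\varepsilon_1<c'/2$, we obtain

$$
|Y_\gamma|\le C^k\exp(-c''h^{-2/3}),\qquad|\gamma|\le k+1,
$$

with $C$ and $c''$ independent of $\varepsilon_1$.

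Given $\gamma\in\mathbb N_0^d$ with $|\gamma|\le k$, choose $j\in\{0,1\}$ so that $p=|\gamma|+j$ is odd. The coefficient of $w^\gamma b^j$ in $Y$ is the product of $E(x^\gamma)$, a multinomial coefficient, and the $p$th Taylor coefficient of $\tanh$. The last factor has modulus at least $(2/\pi)^{p+1}$, by the partial-fraction expansion of $\tanh$.

Summing over the monomials of $P$ gives $|E(P)|\le C^k\exp(-c''h^{-2/3})$. This is at most one when $\varepsilon_1$ is small and $n$ is large. $\square$

## Appendix D. Proof of Theorem 4.1

Put $\psi=-\sigma''$ and $z_i=\xi\cdot\tilde x_i$. Then

$$
\psi(z)=2\tanh z\,\operatorname{sech}^2z,\qquad \psi'(z)=2\operatorname{sech}^2z\,(1-3\tanh^2z).
$$

In particular, $\psi>0$ on $(0,\infty)$ and $\psi'(1/2)>0$. Also $\psi'(z)\le-ce^{-2z}$ for $z\ge1$. Every derivative of $\sigma$ is $O(e^{-2|z|})$.

Let $q_i\in\mathbb R$ and $p_i\in\mathbb R^d$ be the derivatives of $F$ with respect to $u$ and $\nabla u$, evaluated on the current network at $x_i$. For any $r\in\mathbb R^N$ define

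$$
\Phi_r(\vartheta)=a\sum_{i\le n}s_ir_i\Big[|w|^2\psi(z_i)+(p_i\cdot w)\sigma'(z_i)+q_i\sigma(z_i)\Big]+a\sum_{i>n}s_ir_i\sigma(z_i).
$$

Gradients of $\Phi_r$ are taken with $r$, $p_i$ and $q_i$ held fixed. For each fixed $\bar r\in\mathbb R^N$, the chain rule gives

$$
\dot\theta_j=\nabla\Phi_{r(t)}(\theta_j),\qquad -\bar r\cdot\dot r=\frac\alpha m\sum_j\nabla\Phi_{\bar r}(\theta_j)\cdot\dot\theta_j. \tag{10}
$$

Set

$$
G_r=\sum_{i\le n}s_ir_i\psi(z_i),\qquad \phi_i=|w|^2\psi'(z_i)+(p_i\cdot w)\sigma''(z_i).
$$

For bounded $r$, $p_i$ and $q_i$,

$$
\begin{aligned}
\partial_a\Phi_r&=|w|^2G_r+O(\langle\xi\rangle),\\
\nabla_\xi\Phi_r&=a\Big[\sum_{i\le n}s_ir_i\phi_i\tilde x_i+2G_r\,(w,0)+O(1)\Big].
\end{aligned}\tag{11}
$$

### D.1 Short-time bounds

By (4), the following event has probability tending to one:

$$
\|u_0\|_{C^2}\le1,\qquad m^{-1}\sum_j\langle\theta_j(0)\rangle^4\le2\,\mathbb E\langle\vartheta\rangle^4 .
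$$

We work on this event. On it, $\mathcal L(0)$ is bounded.

Suppose $H$ is a polynomial of degree at most two multiplied by a bounded Lipschitz function. Then

$$
|H(\vartheta')-H(\vartheta)|\le C\big(\langle\vartheta\rangle^2|\vartheta'-\vartheta|+|\vartheta'-\vartheta|^2\big).
$$

This applies to $\varphi(\cdot;x)$ and its first $x$-derivatives, uniformly in $x\in\overline\Omega$.

Put $D(t)=\alpha\|\theta(t)-\theta(0)\|$. Using Cauchy–Schwarz, $\alpha\ge1$ and (3), we obtain

$$
\begin{gathered}
\frac\alpha m\sum_j|H(\theta_j(t))-H(\theta_j(0))|+\|u_t-u_0\|_{C^1}\le C\big(D(t)+D(t)^2\big),\\
D(t)\le C\sqrt{\alpha t}.
\end{gathered}\tag{12}
$$

Consequently, one constant $M$ bounds $|r|$, $|p_i|$, $|q_i|$ and $\|\theta\|$ on the interval $0\le t\le1/\alpha$.

### D.2 The residual cannot oscillate

Fix a smooth bounded function $\chi$ with bounded derivative, such that $\chi(a)=a$ on $[-1,1]$. Define

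$$
H_{\bar r}(\vartheta)=\chi(a)|w|^2G_{\bar r}.
$$

This function is of the type covered by (12).

**Lemma D.1 (Gradient comparison).** *Assume (GP). For every $\bar r\in\mathbb R^N$ there are $\varepsilon_{\bar r},C>0$ such that*

$$
|\nabla\Phi_{\bar r}(\vartheta)-\nabla H_{\bar r}(\vartheta)|\le C\big(|\nabla\Phi_r(\vartheta)|+\langle\vartheta\rangle\big)
$$

*for all $\vartheta$, whenever $|r-\bar r|\le\varepsilon_{\bar r}$ and $|p_i|,|q_i|\le M$.*

*Proof.* If $|a|\le1$, the second-order terms of $\Phi_{\bar r}$ cancel against $H_{\bar r}$, and the left side is $O(\langle\vartheta\rangle)$. The same bound is immediate if $|\xi|\le1$. Assume from now on that $|a|>1$ and $|\xi|>1$.

Put $\mathcal N=|\nabla\Phi_r|+\langle\vartheta\rangle$ and $I=\{i\le n:\bar r_i\ne0\}$. By (11), and because $|w|^2\psi'(z_i)=\phi_i+O(|w|)$, it suffices to prove

$$
(|w|^2+|a||w|)\,|G_{\bar r}|+\sum_{i\in I}|a\phi_i|\le C\mathcal N. \tag{13}
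$$

*Step 1: separating the terms of the gradient.* Let $S=\{i\le n:|z_i|\le\kappa|\xi|\}$. For a small fixed $\kappa$, condition (GP) implies that $|S|\le d$ and that the vectors $\tilde x_i$, $i\in S$, are linearly independent.

For $i\notin S$, exponential decay makes $|\phi_i|$ and $\langle\xi\rangle^2|\psi(z_i)|$ bounded. This proves (13) when $S$ is empty.

If $S$ is nonempty, then $|w|\ge c|\xi|$, with $c$ independent of $\kappa\le1/2$. Let $v$ be the projection of $\xi$ onto the orthogonal complement of $\{\tilde x_i:i\in S\}$. Then $|\xi-v|\le C\kappa|\xi|$. After decreasing $\kappa$, we have $(w,0)\cdot v\ge|w|^2/2$.

Take the inner product of the second formula in (11) with $v/|\xi|$. The terms $\phi_i\tilde x_i$ with $i\in S$ drop out, and we obtain $|a||w||G_r|\le C\mathcal N$. Together with the first formula in (11), this gives

$$
(|w|^2+|a||w|)\,|G_r|\le C\mathcal N. \tag{14}
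$$

Returning to (11) and using linear independence gives $|ar_i\phi_i|\le C\mathcal N$ for all $i\le n$. For small $\varepsilon_{\bar r}$, the numbers $|r_i|$ with $i\in I$ are bounded below. Since $|a|>1$ and $|w|\ge c$, it follows that

$$
|a\phi_i|+(|w|^2+|a||w|)\,|\psi'(z_i)|\le C\mathcal N\qquad(i\in I). \tag{15}
$$

*Step 2: comparing $G_{\bar r}$ with $G_r$.* Let $\mathcal V=\{0,\pm\max\psi\}$. The two critical points of $\psi$ are nondegenerate, and $|\psi|\asymp|\psi'|$ in its tails. Therefore

$$
\operatorname{dist}(\psi(z),\mathcal V)\le C|\psi'(z)|\qquad(z\in\mathbb R).
$$

Put $\Sigma=\sum_{i\in I}|\psi'(z_i)|$. Then $G_{\bar r}$ is within $C\Sigma$ of a number $y$ in the finite set

$$
\Big\{\sum_{i\in I}s_i\bar r_i\pi_i:\ \pi_i\in\mathcal V\Big\}.
$$

If $y=0$, then $|G_{\bar r}|\le C\Sigma$. Otherwise $|y|\ge y_0$, where $y_0>0$ depends only on $\bar r$ and the weights. In that case

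$$
y_0\le|G_r|+C\varepsilon_{\bar r}+C\Sigma .
$$

For small $\varepsilon_{\bar r}$, this bounds $|G_r|+\Sigma$ from below, while $G_{\bar r}$ is bounded. In both cases,

$$
|G_{\bar r}|\le C(|G_r|+\Sigma).
$$

Combining this with (14) and (15) proves (13). $\square$

**Lemma D.2 (No oscillation).** *For every $\varepsilon>0$ there is $\delta\in(0,1)$, independent of $m$, with the following property. If*

$$
0\le t_1<t_2\le\delta/\alpha\qquad\text{and}\qquad \mathcal L(t_1)-\mathcal L(t_2)\le\delta,
$$

*then $|r(t)-r(t_1)|\le\varepsilon$ for all $t\in[t_1,t_2]$.*

*Proof.* Decrease the radii in Lemma D.1 so that $\varepsilon_{\bar r}\le\varepsilon/2$. Cover the ball $\{|r|\le M\}$ by finitely many balls $B(\bar r,\varepsilon_{\bar r}/2)$, and choose one that contains $r(t_1)$.

As long as $|r-\bar r|\le\varepsilon_{\bar r}$, equations (2) and (10) and Lemma D.1 give

$$
\begin{aligned}
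\frac d{dt}\Big[\tfrac12|r-\bar r|^2-\frac\alpha m\sum_jH_{\bar r}(\theta_j)\Big]
&=\dot{\mathcal L}+\frac\alpha m\sum_j(\nabla\Phi_{\bar r}-\nabla H_{\bar r})(\theta_j)\cdot\dot\theta_j\\
&\le C(-\dot{\mathcal L}+\alpha).
\end{aligned}
$$

Integrate, and use (12) for $H_{\bar r}$. The result is

$$
\tfrac12|r(t)-\bar r|^2\le\tfrac18\varepsilon_{\bar r}^2+C\sqrt\delta .
$$

Choose $\delta$ so that the right side is less than $\varepsilon_{\bar r}^2/2$ for every ball in the finite cover. Then $r(t)$ cannot leave $B(\bar r,\varepsilon_{\bar r})$ before $t_2$. $\square$

### D.3 A persistent residual causes blow-up

**Lemma D.3 (Blow-up).** *Assume (GP) and fix $\varepsilon>0$. There are constants $0<t_-<t_+$ and $V_0$ with the following property.*

*For each $i\le n$, each sign $\varsigma$, and each $V\ge V_0$, there is a unit ball $B_{i,\varsigma,V}\subset\{|\vartheta|\le2V\}$. Suppose that $r(t)$ and all coefficients $p_l(t),q_l(t)$ are continuous and bounded by $M$, and that*

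$$
\varsigma\,r_i(t)\ge\varepsilon\qquad\text{for }t_-/V\le t\le t_+/V .
$$

*Then no solution of $\dot\vartheta=\nabla\Phi_{r(t)}(\vartheta)$ with $\vartheta(0)\in B_{i,\varsigma,V}$ exists on all of $[0,t_+/V]$.*

*Proof.* The equation is invariant under $(a,r)\mapsto(-a,-r)$, so assume $\varsigma=1$.

*Step 1: coordinates.* Put $z=z_i$, and let $v=(v_w,v_b)$ be the projection of $\xi$ onto $\tilde x_i^\perp$. Let $Q$ be the positive definite symmetric operator on $\tilde x_i^\perp$ defined by $Qv\cdot v=|v_w|^2$.

The largest eigenvalue of $Q$ has a unit eigenvector $\nu$ with $\nu\cdot\tilde x_l\ne0$ for every interior $l\ne i$. For $d=1$, this holds because the sites are distinct. For $d\ge2$, condition (GP) gives $x_l\notin\mathbb Rx_i$. We can therefore take $\nu=(\nu_w,0)$, with $\nu_w\perp x_i$ and $\nu_w\cdot x_l\ne0$ for all $l\neq i$. Its eigenvalue is $1$, which is the largest possible.

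Let $A\ge1$ be a constant chosen in Step 3. Put $z_0=\log(V/A)$ and $Z=|\tilde x_i|+1$. Center the unit ball at the point

$$
v=V\nu,\qquad z=z_0,\qquad a=V/\sqrt2 .
$$

Write $\hat v=v/|v|$ and $\mu=a/|v|$. Consider the region

$$
|v|\ge V/2,\qquad|\hat v-\nu|\le\kappa,\qquad \tfrac12\le\mu\le1,\qquad\tfrac12\le z\le z_0+Z. \tag{16}
$$

For small fixed $\kappa$ and large $V$, every other interior site satisfies $|z_l|\ge c|v|$ in this region. Its contribution to (11) is absorbed by the error terms. Moreover, $w=v_w+O(z)$ and $|w|\asymp|v|$.

Set $\Gamma=s_ir_i\psi(z)|v|$ and $\rho=Q\hat v\cdot\hat v$. Since $z^2\psi(z)$ is bounded, (11) gives

$$
\dot a=\Gamma\rho|v|+O(|v|),\qquad \dot v=2\mu\Gamma\,Qv+O(|v|).
$$

Therefore

$$
\begin{aligned}
\tfrac d{dt}\log|v|&=2\mu\Gamma\rho+O(1),\\
\tfrac d{dt}\hat v&=2\mu\Gamma\,(Q\hat v-\rho\hat v)+O(1),\\
\dot\mu&=\Gamma\rho\,(1-2\mu^2)+O(1),
\end{aligned}\tag{17}
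$$

and

$$
\dot z=s_ir_i|\tilde x_i|^2\,a|w|^2\psi'(z)+O(|v|^2e^{-2z})+O(|v|). \tag{18}
$$

The implied constants do not depend on $A$ or $V$.

*Step 2: the neuron waits until time $t_-/V$.* While $|z-z_0|\le Z$ and $|v|\le2V$, we have

$$
|\Gamma|\le CA^2/V,\qquad|\dot z|\le CA^2V .
$$

Choose $t_-=c/A^2$, with $c$ so small that $z$ changes by less than one up to time $t_-/V$. For large $V$, (17) shows that $\log|v|$, $\hat v$ and $\mu$ change by $O(1/V)$ during this time. Thus the neuron stays strictly inside (16), whatever the sign of $r_i$.

*Step 3: the neuron blows up.* After time $t_-/V$ we have $\Gamma\ge0$ in (16). The leading terms of (17) then do not decrease $|v|$, and do not increase $|\mu-2^{-1/2}|$. They also do not increase $|\hat v-\nu|$, because

$$
\nu\cdot(Q\hat v-\rho\hat v)=(\lambda_{\max}(Q)-\rho)\,\nu\cdot\hat v\ge0 .
$$

The error terms accumulate to $O(t_+/V)$. For fixed $t_+$ and large $V$, the first three constraints in (16) therefore remain strict.

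For $1\le z\le z_0+Z$ we have $|v|^2e^{-2z}\ge cA^2$. Choose $A$ so large that the leading term in (18) dominates its last error term. For large $V$ it also dominates the other error term, and

$$
\dot z\le-c|v|^3e^{-2z}\le-c'V^3e^{-2z}.
$$

Thus $e^{2z}$, which is at most $CV^2$, decreases at rate at least $2c'V^3$. So $z$ reaches $1$ within time $C/V$.

By (18), we have $\dot z<0$ at $z=1$ and $\dot z>0$ at $z=1/2$. Hence $z$ remains in $[1/2,1]$ from then on. There (17) gives

$$
\frac d{dt}|v|\ge c|v|^2,
$$

so $|v|$ becomes infinite within a further time $C/V$. Choose $t_+>t_-+2C$, and then choose $V_0$ large. $\square$

### D.4 Completion of the proof

Fix $\varepsilon>0$. Take $\delta$ from Lemma D.2 and $t_\pm$ from Lemma D.3. Put $J=\lceil M^2/\delta\rceil$, and for $1\le l\le J$ define

$$
V_l=\tfrac12\sqrt{\log m}\,\Big(\frac{t_-}{t_+}\Big)^{l},\qquad I_l=\Big[\frac{t_-}{V_l},\frac{t_+}{V_l}\Big].
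$$

These intervals are consecutive. The last one ends at

$$
\tau=t_+/V_J=O\big(1/\sqrt{\log m}\big),
$$

so $\alpha\tau\to0$. For large $m$, we have $\tau\le\delta/\alpha$ and $V_J\ge V_0$.

Each of the $2nJ$ balls $B_{i,\varsigma,V_l}$ has Gaussian measure at least $ce^{-2V_l^2}\ge cm^{-1/2}$. With probability tending to one, each contains an initial neuron.

Since $\mathcal L(0)\le M^2/2$, the loss decreases by at most $\delta$ on some interval $I_l$. Suppose that $|r_i|\ge2\varepsilon$ at the left endpoint of this interval, for some interior $i$. By Lemma D.2, there is a sign $\varsigma$ with $\varsigma r_i\ge\varepsilon$ throughout $I_l$.

Lemma D.3 holds for every admissible residual path, and in particular for the path generated by the network. It shows that the neuron initialized in $B_{i,\varsigma,V_l}$ blows up, which contradicts (3).

All interior residuals are therefore below $2\varepsilon$ in modulus at that endpoint. The boundary residuals are $o_P(1)$ there, by (4), (12) and $g=0$. Monotonicity of the loss and (12) give

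$$
|r(\tau)|\le2\varepsilon\sqrt n+o_P(1),\qquad\sup_{t\le\tau}D(t)=o(1).
$$

The constants in Lemma A.1 do not depend on $\varepsilon$. If $\varepsilon$ is small, that lemma applies at time $\tau$ with probability tending to one. Hence training succeeds, and

$$
\sup_{0\le t\le\infty}D(t)\le2C_0\sqrt n\,\varepsilon+o_P(1).
$$

By (4) and (12),

$$
\sup_{0\le t\le\infty}\|u_t\|_{C^1}\le C\varepsilon+o_P(1),
$$

with $C$ independent of $\varepsilon$. Since $\varepsilon$ can be arbitrarily small, Theorem 4.1 follows. $\square$
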